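\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\NP}{\textsf{NP}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{All or Nothing: Payment Rules that Guarantee\\ Strong Equilibria in Financial Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a financial network game, banks decide how to spread their assets over their debts, and insolvency law limits these decisions. Equilibrium existence has so far been studied for one law at a time. We characterize the laws that guarantee strong equilibria. A law may prescribe arbitrary sets of monotone payment strategies. We assume only that it is independent of the unit of currency and that its sets of legal payment vectors are closed. Such a law guarantees a strong equilibrium in every network if and only if it leaves no bank any choice or allows every bank every payment vector. The criterion is the same for maximal and minimal clearing.

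Efficiency and complexity change at the same boundary. At the two extremes, the strong price of stability is 1 (as an infimum, for minimal clearing). For every other law it is unbounded, and existence of a strong equilibrium is strongly \NP-hard to decide. For pure Nash equilibria, we classify the laws under which some banks must pay a prescribed total to a group of their creditors, as with proportional payments or fixed priority classes. If such a law leaves any discretion, then pure Nash equilibria can be absent, and their existence is strongly \NP-hard to decide.
\end{abstract}

\section{Introduction}

When a bank cannot meet its obligations, its creditors lose money, and some of them may fail in turn. How far the losses travel depends on who is paid first. The standard model of Eisenberg and Noe~\cite{EN01} settles this by decree: a bank pays all creditors the same fraction of their claims. An insolvent bank, however, is rarely indifferent. Money paid into a cycle of debts may come back, while money paid elsewhere is gone. Bertschinger, Hoefer and Schmand~\cite{BHS20} introduced \emph{clearing games} to study these incentives.

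The strategies available in such a game are a matter of law. What should the law allow if payments are to be stable? The known answers concern particular cases. Equilibria can be absent if banks rank their debt contracts~\cite{BHS20}, also when ties are paid proportionally~\cite{KKZ21}. Hoefer and Wilhelmi~\cite{HW22} proved that strong equilibria exist if banks may split their debts into installments of their own choice, and that this guarantee is lost when priority classes are imposed on some banks. They considered both \emph{maximal} clearing, which a central authority could implement, and \emph{minimal} clearing, which results from decentralized payments~\cite{CH18}.

These results leave a large design space unexplored. A law could require that senior creditors recover at least the same fraction as junior ones. It could guarantee each creditor one percent of its proportional share, or tolerate small deviations from proportionality. One might hope that a very mild law inherits stability from the unrestricted game, that a very strict one inherits it from mechanical clearing, or that convex restrictions behave better than discrete ones. We show that, for strong equilibria, none of this is true.

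\paragraph{Results and Contribution.}
In Section~\ref{sec:model} we define a \emph{rule} as an arbitrary set of monotone payment strategies that reaches a closed set of payment vectors. A \emph{regime} is a set of rules that is closed under changing the unit of currency. A rule is \emph{rigid} if it has only one strategy, and \emph{permissive} if it reaches every payment vector. As in~\cite{BHS20,HW22}, external assets are nonnegative, there are no default costs, and banks maximize their total assets.

Our main result, Theorem~\ref{thm:main}, states that a regime guarantees strong equilibria if and only if all its rules are rigid or all its rules are permissive. For every other regime, the strong price of stability is unbounded, and existence of a strong equilibrium is strongly \NP-hard to decide. All of this holds for both maximal and minimal clearing.

Section~\ref{sec:permissive} treats permissive regimes. For maximal clearing, the argument is that of~\cite{BHS20,HW22}. For minimal clearing, we show that the strategies need no structure beyond permissiveness, and that strong equilibria come arbitrarily close to the optimal welfare.

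The main work is the converse in Section~\ref{sec:intermediate}. All we know about the regime is that one choice is allowed and one payment vector is forbidden, and both may concern tiny amounts. We also cannot build counterexamples from obedient banks with convenient payment functions, as earlier constructions do with fixed priorities. Every bank with two outgoing debts is a player who is subject to the unknown law. We turn the forbidden vector into a \emph{toll}, a subnetwork that pays a tiny reward in full only if it receives a large payment. Tolls and a single choice already destroy strong equilibria. We then use the banks' self-interest to amplify the choice into reliable logic gates.

Section~\ref{sec:nash} turns to pure Nash equilibria. Suppose some rule of the regime fixes the total payment to a group of creditors. Then any discretion, in this or another rule, leads to non-existence and \NP-hardness. This extends the results of~\cite{HW22} on equilibria with fixed priority classes. It also shows that pure Nash equilibria can be absent when unrestricted banks are placed in an otherwise proportional network. We do not classify the remaining regimes with respect to pure Nash equilibria.

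\paragraph{Related Work.}
Clearing with proportional payments goes back to~\cite{EN01}, and seniorities were added by Elsinger~\cite{Els09}. Cs\'oka and Herings~\cite{CH18} studied general payment rules and related minimal clearing to decentralized processes. Recently, Besting, Hoefer and Huth~\cite{BHH26} showed how to compute minimal clearing states in polynomial time for piecewise-linear payment functions. In these works, the payment functions are given.

Closest to ours are the three papers on strategic payments mentioned above. For maximal clearing, Bertschinger et al.~\cite{BHS20} construct optimal strong equilibria when banks rank single coins. They prove non-existence and \NP-hardness of pure Nash and strong equilibria when banks rank whole contracts. Kanellopoulos, Kyropoulou and Zhou~\cite{KKZ21} show that pure Nash equilibria can be absent for priority-proportional payments. Hoefer and Wilhelmi~\cite{HW22} introduce a general class of threshold strategies and contrast endogenous with exogenous thresholds. That contrast is the starting point for our question. We borrow the cycle argument in Lemma~\ref{lem:cycle} from~\cite{BHS20,HW22}. From~\cite{HW22} we also take the outline of the hardness proofs, in which a satisfying assignment releases money that stabilizes a game without equilibrium.

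Characterizations of the model ingredients that guarantee equilibria are known for strategy spaces~\cite{ARV09} and cost functions~\cite{HK12} in congestion games, and for cost-sharing rules~\cite{GMW14}. We are not aware of an earlier result of this kind for clearing games.

\section{Clearing Games}\label{sec:model}

\paragraph{Clearing Games.}
A financial network is a directed multigraph $G=(V,E)$ of \emph{banks}. An edge $e=(v,w)$ with weight $c_e>0$ is a debt of $v$ to $w$, and bank $v$ has \emph{external assets} $b_v\ge0$. All these numbers are rational. For a vector $\bx$ we write $|\bx|$ for the sum of its entries. If $\bx$ is indexed by $E$, then $\bx_v$ is its restriction to the outgoing edges of $v$.

A \emph{strategy} for a liability vector $\bc\in\mathbb{Q}^d_{>0}$ is a coordinatewise nondecreasing map $\ba:[0,\infty)\to[0,\bc]$ with $|\ba(y)|=\min\{y,|\bc|\}$. It specifies the payments of a bank with total assets $y$. Note that any sum of coordinates of $\ba$ is 1-Lipschitz in $y$.

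Given payments $\bff=(f_e)_{e\in E}$, the total assets of $v$ are $u_v(\bff)=b_v+\sum_{e=(w,v)}f_e$. For a strategy profile $(\ba_v)_{v\in V}$, the flow $\bff$ is \emph{feasible} if $\bff_v=\ba_v(u_v(\bff))$ for all $v$. By Tarski's theorem~\cite{Tar55}, there are a greatest and a least feasible flow. The \emph{clearing state} is the former under \emph{max-clearing} and the latter under \emph{min-clearing}. The utility of $v$ is $u_v(\bff)$ in the clearing state $\bff$, and the \emph{welfare} is $\sum_v u_v(\bff)$. An edge is \emph{saturated} if $f_e=c_e$.

An \emph{improvement step} is a joint deviation of a nonempty coalition in which every member strictly gains. A profile is a \emph{strong equilibrium} if it has no improvement step, and a \emph{pure Nash equilibrium} if it has none by a single bank. The \emph{strong price of stability} of a game is the supremum of the welfare over all profiles, divided by its supremum over strong equilibria.

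\paragraph{Rules and Regimes.}
A \emph{rule} $(\bc,S)$ consists of a liability vector with $d\ge2$ entries and a nonempty set $S$ of strategies for it. We require that its set of \emph{legal vectors}
\[
X=\{\ba(y)\mid \ba\in S,\ y\ge0\}
\]
is closed. \emph{Scaling} by a rational $\lambda>0$ replaces $\bc$ by $\lambda\bc$ and each $\ba\in S$ by $y\mapsto\lambda\ba(y/\lambda)$. A \emph{regime} $\Gamma$ is a set of rules that is closed under scaling.

In a \emph{$\Gamma$-game}, each bank with at least two outgoing edges is \emph{regulated}. It is assigned a rule $(\bc,S)\in\Gamma$ whose entries match its edge weights, and it chooses a strategy from $S$. The other banks have nothing to choose. A bank without outgoing edges is a \emph{sink}. A bank with one outgoing edge is a \emph{relay}, and the weight of this edge is its \emph{capacity}. Since regimes are closed under scaling, every game can be rescaled to have integer data.

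A rule is \emph{rigid} if $|S|=1$, and \emph{permissive} if $X=[0,\bc]$. A regime is \emph{extreme} if all its rules are rigid or all its rules are permissive. Otherwise it is \emph{intermediate}. Thus, an intermediate regime contains a non-rigid rule and a non-permissive rule, which may be the same.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a regime. The following holds for max-clearing and for min-clearing.
\begin{enumerate}
\item[(a)] If $\Gamma$ is extreme, then every $\Gamma$-game has a strong equilibrium, and its strong price of stability is $1$.
\item[(b)] If $\Gamma$ is intermediate, then some $\Gamma$-game has no strong equilibrium. The strong price of stability is unbounded over the $\Gamma$-games that have one, and deciding whether a $\Gamma$-game has one is strongly \NP-hard.
\end{enumerate}
\end{theorem}

\paragraph{Examples.}
Proportional payments and fixed payment orders are rigid. The threshold strategies of~\cite{HW22} with endogenous thresholds are permissive, since a bank reaches $\bx$ by using $\bx$ as its first threshold vector. A regime with both proportional and threshold rules is intermediate. So are the edge-ranking and the priority-proportional regimes.

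For further examples, take a closed convex set $Y\subseteq[0,\bc]$ that contains $0$ and $\bc$, and allow all strategies with values in $Y$. Then $X=Y$. This covers relative priority ($x_1/c_1\ge x_2/c_2$), minimum dividends ($x_i\ge\frac{1}{100}c_i|\bx|/|\bc|$ for all $i$), and narrow bands around proportional payments. All these laws fall under part~(b).

Closure under scaling cannot simply be dropped. With integer data and a fixed coin of value 1, coin-ranking is neither rigid nor permissive, but it guarantees strong equilibria under max-clearing~\cite{BHS20}.

\medskip
We use two basic facts throughout. The first one is from~\cite{BHS20,HW22}.

\begin{lemma}\label{lem:cycle}
Suppose a profile with clearing state $\bff$ has an improvement step. Then there is a cycle whose edges are unsaturated in $\bff$ and whose banks all strictly gain in this step. In particular, a profile is a strong equilibrium if every cycle contains a saturated edge.
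\end{lemma}
\begin{proof}
Let $\bff'$ be the new clearing state and $D$ the set of banks that strictly gain. It contains the coalition. Every $v\in D$ has an incoming edge $e=(w,v)$ with $f'_e>f_e$. Either $w$ is in the coalition, or it pays more with an unchanged monotone strategy. In both cases $w\in D$. Following such edges backwards yields the cycle.
\end{proof}

\begin{lemma}\label{lem:upstream}
Suppose no edge enters $U\subseteq V$ from outside. Then the payments of $U$ in the minimal (maximal) clearing state form the least (greatest) solution of the feasibility equations of $U$. In particular, they depend only on the strategies of $U$.
\end{lemma}
\begin{proof}
These equations involve only payments of $U$. Every feasible flow restricts to a solution. Conversely, every solution extends to a feasible flow, by treating the payments that leave $U$ as external assets of the other banks.
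\end{proof}

\section{Clearing Games with Permissive Rules}\label{sec:permissive}

In this section we prove Theorem~\ref{thm:main}(a). If all rules are rigid, each game has only one profile, and there is nothing to show. So assume that all rules are permissive. We call $\bx\in[0,\bc]\subseteq\mathbb{R}^E$ \emph{affordable} if $|\bx_v|\le u_v(\bx)$ for all $v$. Every feasible flow is affordable. A profile \emph{passes through} $\bx$ if $\ba_v(|\bx_v|)=\bx_v$ for all $v$. By permissiveness, such a profile exists for every $\bx\in[0,\bc]$.

\subsection{Max-Clearing}

\begin{proposition}\label{prop:max}
In a max-clearing game with permissive rules, one can compute in polynomial time a vector $\bx$ such that every profile passing through $\bx$ is a strong equilibrium with optimal welfare.
\end{proposition}
\begin{proof}
Use linear programming to find an affordable $\bx$ that maximizes $|\bx|$. It saturates an edge on every cycle, since adding a circulation preserves affordability. In a profile passing through $\bx$ we have $\ba_v(u_v(\bx))\ge\bx_v$ for all $v$. By Tarski's theorem, the greatest feasible flow is at least $\bx$. The welfare is therefore optimal, and Lemma~\ref{lem:cycle} applies.
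\end{proof}

\subsection{Min-Clearing}

Under min-clearing, a profile passing through $\bx$ may end up far below $\bx$, and an optimal profile need not exist~\cite{HW22}. We avoid both problems by leaving a little slack at every bank.

\begin{proposition}\label{prop:min}
In a min-clearing game with permissive rules, one can compute in polynomial time, for any rational $\eps\in(0,1)$, a vector $\bx$ such that every profile passing through $\bx$ is a strong equilibrium with at least a $1-\eps$ fraction of the supremum of the welfare.
\end{proposition}
\begin{proof}
Consider the banks that cannot be reached from a bank with positive external assets. By Lemma~\ref{lem:upstream}, they have no assets in any profile, so they never gain from a deviation. We delete them. The remaining network has a spanning out-forest whose roots have positive external assets. On each forest edge, put $\delta$ times the number of banks in the subtree below it. For small $\delta>0$, this gives $\bx'\in[0,\bc]$ with $|\bx'_v|<u_v(\bx')$ for all $v$.

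Let $\bx^*$ be an affordable vector of maximum total value. Start from $(1-\eps)\bx^*+\eps\bx'$, and augment along cycles of unsaturated edges until none is left. This takes at most $|E|$ augmentations. The result $\bx$ satisfies $\bx\ge(1-\eps)\bx^*$ and $|\bx_v|<u_v(\bx)$ for all $v$.

Let $\bff$ be any feasible flow of a profile passing through $\bx$, and let $U=\{v\mid u_v(\bff)<|\bx_v|\}$. Banks outside $U$ pay $\bff_v\ge\bx_v$. Banks in $U$ spend all their assets and pay $\bff_v\le\bx_v$. Hence $\bff$ is at least $\bx$ on the edges entering $U$, and at most $\bx$ on the edges leaving $U$. Edges inside $U$ cancel in the following sums, so
\[
0=\sum_{v\in U}\bigl(u_v(\bff)-|\bff_v|\bigr)\ \ge\ \sum_{v\in U}\bigl(u_v(\bx)-|\bx_v|\bigr).
\]
All terms on the right are positive. Thus $U$ is empty and $\bff\ge\bx$. This gives the welfare bound, and Lemma~\ref{lem:cycle} shows that the profile is a strong equilibrium.
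\end{proof}

\section{Clearing Games with Partial Discretion}\label{sec:intermediate}

We now prove Theorem~\ref{thm:main}(b). Fix an intermediate regime $\Gamma$. All arguments in this section apply to both max- and min-clearing.

A \emph{gadget} is a part of a network that other banks pay only through one designated \emph{entry} bank. The total of these payments is its \emph{input}. An \emph{output} of a gadget is a payment that leaves it. Gadgets can be scaled just like rules.

\subsection{Existence}

\begin{theorem}\label{thm:nonexistence}
For every intermediate regime $\Gamma$, there is a $\Gamma$-game without a strong equilibrium.
\end{theorem}

We extract one building block from a non-permissive rule and one from a non-rigid rule. The following example gives the idea of the first.

\begin{example}\rm
Let $\bc=(1,1)$, and suppose each creditor must receive at least one percent of the total paid. Direct the second edge to a sink. The bank can then pass on $0.99$ along the first edge, but only if it receives at least $1$. A chain of $k$ such banks, suitably scaled, can deliver the amount $0.99^k$, but only if its input is at least $1$. \hfill$\blacksquare$
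\end{example}

\begin{lemma}[Tolls]\label{lem:toll}
For all reals $t>0$, $t'<t$ and $\eps>0$, there are a number $g>0$ and an acyclic gadget without external assets that has a single output edge, of weight $\eta\le\eps$, and the following properties.
\begin{enumerate}
\item[(T1)] If the input is at least $t$ and the regulated banks use certain \emph{cooperative} strategies, then the output is $\eta$.
\item[(T2)] If the input is at most $t'$, then under all strategies the output is at most $\eta-g$, and every regulated bank has strictly smaller assets than in (T1).
\end{enumerate}
\end{lemma}
We call $t'$ and $t$ the \emph{thresholds} of the toll, $\eta$ its \emph{reward}, and $g$ its \emph{gap}.
\begin{proof}
By shrinking the interval $[t',t]$, we may assume that $t'$ and $t$ are positive rationals. Let $(\bc,S)\in\Gamma$ be non-permissive. Since $X$ is closed, there is a rational vector $\bp\in[0,\bc]\setminus X$ with positive entries. Define
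\[
T=\min\{|\bx|\mid \bx\in X,\ \bx\ge\bp\},\qquad
\varphi(y)=\sup_{\ba\in S}\sum_i\min\{a_i(y),p_i\}.
\]
The minimum exists because $X$ is compact and contains $\bc$. We have $T>|\bp|$ because $\bp\notin X$. The function $\varphi$ is nondecreasing and 1-Lipschitz. By compactness, $\varphi(y)<|\bp|$ for all $y<T$.

Choose $k\ge1$ with $t(|\bp|/T)^k\le\eps$. For $\theta\ge T$, let $s_0=t'/t$ and $s_{j+1}=\varphi(\theta s_j)/|\bp|$. If $\theta=T$, then $s_0,\dots,s_k<1$. By continuity, this also holds for some rational $\theta\ge T$, which we fix. Let $t_j=t(|\bp|/\theta)^j$.

The gadget has relays $r_0,\dots,r_k$ with capacities $t_0,\dots,t_k$. The entry is $r_0$, and the edge of $r_k$ is the output, so $\eta=t_k\le\eps$. For $j<k$, relay $r_j$ pays a bank $v_j$ whose rule is $(\bc,S)$ scaled by $t_j/\theta$. The $i$-th edge of $v_j$ leads to a relay of capacity $p_it_j/\theta$, which pays $r_{j+1}$. These capacities add up to $t_{j+1}$.

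The cooperative strategy of $v_j$ is the scaled copy of a strategy with $\ba(T)\ge\bp$. If $v_j$ has assets $t_j$ and cooperates, then $r_{j+1}$ receives $t_{j+1}$. So in (T1) each $v_j$ has assets $t_j$, and the output is $\eta$. If $v_j$ has assets at most $s_jt_j$, then $r_{j+1}$ receives at most $(t_j/\theta)\varphi(\theta s_j)=s_{j+1}t_{j+1}$. This proves (T2) with $g=(1-s_k)\eta$.
\end{proof}

\paragraph{Switches.}
From now on, $(\bc,S)$ denotes a fixed non-rigid rule of $\Gamma$. Two of its strategies differ in some coordinate at some $y$, which by continuity we can take to be rational. After scaling, $y=1<|\bc|$. We call this coordinate the \emph{left side} $L$, and all other coordinates together the \emph{right side} $R$. A \emph{switch} is a bank with this rule whose right edges all lead to the same bank.

For $y\in[0,|\bc|]$, let $M_L(y)$ and $M_R(y)$ be the largest amounts that a switch with assets $y$ can pay to its left and right side. They are attained since $X$ is closed, and $M_L(y)+M_R(y)\ge y$. Let
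\[
\alpha=M_L(1),\qquad \beta=M_R(1),\qquad \gamma=\alpha+\beta-1 .
\]
Then $0<\gamma\le\alpha,\beta\le1$. By monotonicity, a switch has a strategy that pays at least $\alpha$ to the left whenever its assets are at least 1. We say that it \emph{secures} $\alpha$ on the left. Likewise, it can secure $\beta$ on the right. With assets at least 1, every strategy pays at least $1-\alpha$ to the right.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
bank/.style={circle,draw,minimum size=8mm,inner sep=1pt},
toll/.style={rectangle,draw,rounded corners,inner sep=5pt}]
\node[bank] (v1) at (-2.6,0) {$v_1$};
\node[bank] (v2) at (2.6,0) {$v_2$};
\node[bank] (z) at (0,0) {$z$};
\node[toll] (Q) at (0,1.7) {shared toll};
\node[toll] (P1) at (-5.8,0) {private toll};
\node[toll] (P2) at (5.8,0) {private toll};
\node (in) at (0,2.8) {input};
\draw[->] (in) -- (Q);
\draw[->] (v1) -- node[above left] {$R$} (Q);
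\draw[->] (v2) -- node[above right] {$R$} (Q);
\draw[->] (Q) -- node[right] {$\eta$} (z);
\draw[->] (z) -- node[below] {$L$} (v1);
\draw[->] (z) -- node[below] {$R$} (v2);
\draw[->] (v1) to[bend right=20] node[above] {$L$} (P1);
\draw[->] (P1) to[bend right=20] node[below] {$\rho$} (v1);
\draw[->] (v2) to[bend left=20] node[above] {$L$} (P2);
\draw[->] (P2) to[bend left=20] node[below] {$\rho$} (v2);
\end{tikzpicture}
\caption{The gadget of Lemma~\ref{lem:core}. Banks $v_1,v_2$ have external assets 1, and $z$ has external assets $\sigma$. The scales satisfy $\eta\ll\rho\ll\sigma\ll1$.}
\label{fig:core}
\end{figure}

\medskip
Our counterexample is shown in Figure~\ref{fig:core}. Two banks compete for the favor of a third bank $z$, which can favor only one of them. The bank that is left out can win $z$ over by giving up a private reward in order to earn $z$ a tiny one. Once it has the favor, however, it prefers to take its private reward again, because the loss to $z$ is too small to change the payments of $z$ by much.

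\begin{lemma}\label{lem:core}
There is a gadget without outputs that has the following properties.
\begin{enumerate}
\item[(N1)] Every profile in which its input is at most $\gamma/4$ has an improvement step.
\item[(N2)] There are strategies under which an input of at least $2$ saturates an edge on each of its cycles.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a rational $\sigma\in(0,\gamma/16]$. Banks $v_1$ and $v_2$ are switches with external assets 1. Bank $z$ is a switch scaled by $\sigma$, with external assets $\sigma$. Its left side pays $v_1$, and its right side pays $v_2$.

The left side of $v_i$ pays a \emph{private toll} whose output returns to $v_i$. This toll has thresholds $\alpha-\gamma/8$ and $\alpha$, reward $\rho\le\sigma\gamma/4$, and gap $g\le\rho$. The right sides of $v_1$ and $v_2$ pay a \emph{shared toll} whose output goes to $z$. It has reward $\eta\le g/2$ and thresholds $t-\gamma/4$ and $t$, where
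\[
t=\beta+(1-\alpha)=2(1-\alpha)+\gamma .
\]
The entry of the shared toll is also the entry of the gadget. In every feasible flow, the assets of $z$ lie in $[\sigma,\sigma+\eta]$. The assets of $v_i$ are at least 1 and at most $1+\rho+\sigma+\eta\le1+\gamma/8$.

For (N1), we distinguish two cases.

\emph{Case 1: Some $v_i$ pays at most $\alpha-\gamma/8$ to the left.} Let $v_i$ secure $\alpha$ on the left, and let the regulated banks of its private toll cooperate. By Lemma~\ref{lem:toll}, these banks strictly gain, and the toll pays $v_i$ at least $g$ more. Bank $z$ keeps its strategy, and its assets change by at most $\eta$. So its payment to $v_i$ drops by at most $\eta<g$, and $v_i$ strictly gains as well.

\emph{Case 2: Both banks pay more than $\alpha-\gamma/8$ to the left.} Then each pays less than $1-\alpha+\gamma/4$ to the right. Including the input of the gadget, the shared toll receives less than $2(1-\alpha)+3\gamma/4=t-\gamma/4$. Let $y_1,y_2$ be the payments of $z$ to $v_1,v_2$. Since $y_1+y_2\le\sigma+\eta$,
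\[
(\sigma\alpha-y_1)+(\sigma\beta-y_2)\ \ge\ \sigma\gamma-\eta\ \ge\ \tfrac78\sigma\gamma .
\]
Hence, for some $i$, bank $z$ can secure a payment to $v_i$ of at least $y_i+\frac7{16}\sigma\gamma>y_i+\rho$. Let $z$ do so, let $v_i$ secure $\beta$ on the right, and let the regulated banks of the shared toll cooperate. The other bank $v_{3-i}$ still pays at least $1-\alpha$ to the right, so the shared toll receives at least $t$. By Lemma~\ref{lem:toll}, its regulated banks and $z$ strictly gain. Bank $v_i$ receives more than $\rho$ extra from $z$ and loses at most $\rho$ from its private toll. So it strictly gains, too.

For (N2), let $v_1,v_2$ secure $\alpha$ on the left, and let all tolls cooperate. Since $t\le2$, all three toll outputs are saturated. Every cycle contains one of them.
\end{proof}

The gadget on its own has input 0, so (N1) proves Theorem~\ref{thm:nonexistence}.

\subsection{Efficiency}

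\begin{theorem}\label{thm:pos}
For every intermediate regime $\Gamma$, the strong price of stability is unbounded over the $\Gamma$-games that have a strong equilibrium.
\end{theorem}

A single switch may control only a tiny fraction of its payments. We amplify this fraction by a chain of switches. When money is short, each of them diverts as much as it can to a private toll, and the relative shortfall grows from stage to stage.

\begin{lemma}[Gates]\label{lem:gate}
For every $\eps\in(0,1)$ there is a gadget with a single output edge, of weight $H\ge2$, and two strategy profiles for it, called \emph{closed} and \emph{open}. In any game in which no path leads from its output back to its entry, it has the following properties.
\begin{enumerate}
\item[(G1)] If the gate is closed, then each of its cycles contains a saturated edge.
\item[(G2)] If the gate is open, then the output is at least $H-1$. If, in addition, the input is at least $1$, then the output edge and an edge on each of its cycles are saturated.
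\item[(G3)] In a strong equilibrium in which the input is at most $1-\gamma/4$, the output is at most $\eps H$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $k$ with $(1+\gamma/2)^{-k}\le\eps/2$. Let $H_0$ be a large integer and $\ell_0=H_0-1$. We define levels $0\le\ell_j<H_j$ for $j\le k$ inductively.

Let $q=\ell_j/H_j$. We name one side of the switch \emph{forward} ($F$) and the other one \emph{backward} ($B$), depending on $j$, such that
\[
q-M_B(q)\ \le\ \frac{q\,M_F(1)}{1+\gamma}.
\]
This is possible. Summed over the two ways of naming the sides, the left-hand side is $2q-M_L(q)-M_R(q)\le q$, and the right-hand side is exactly $q$. Set $t_j=H_jM_B(q)$ and $\ell_{j+1}=\ell_j-t_j$, and choose a rational $H_{j+1}$ with
\[
\frac{1+\gamma/2}{1+\gamma}\,H_jM_F(1)\ \le\ H_{j+1}\ \le\ H_jM_F(1).
\]
Then $\ell_{j+1}/H_{j+1}\le q/(1+\gamma/2)$ and $H_{j+1}\ge H_j\gamma/2$. Consequently, $\ell_j\le(1+\gamma/2)^{-j}H_j$ and $H_j\ge(\gamma/2)^jH_0$. If $H_0$ is large enough, we therefore have
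\begin{equation}\label{eq:levels}
H_j\ge2\quad\text{and}\quad \ell_j+j+1\le H_j\quad\text{for all } j\le k,\qquad\text{and}\qquad \ell_k+k+1\le\eps H_k .
\end{equation}

The gate has relays $r_0,\dots,r_k$ with capacities $H_0,\dots,H_k$. The entry $r_0$ has external assets $\ell_0$. The edge of $r_k$ is the output, so $H=H_k$. For $j<k$, relay $r_j$ pays a switch $v_j$ scaled by $H_j$, whose forward side pays $r_{j+1}$. If $t_j=0$, the backward side pays a sink. Otherwise, it pays a toll with thresholds $t_j-\gamma/4$ and $t_j$ and with reward at most $\gamma/4$, whose output returns to $r_j$.

Let $y_j$ denote the assets of $r_j$ without the output of this toll. In every feasible flow we have $y_j\ge\ell_j$. This is clear for $j=0$. With assets $\ell_j$, bank $v_j$ pays at most $t_j$ backward and hence at least $\ell_{j+1}$ forward. The claim for $j+1$ follows by monotonicity.

In the closed profile, each $v_j$ uses a strategy that pays $t_j$ backward at assets $\ell_j$, and all tolls cooperate. Then all toll outputs are saturated. Every cycle contains one of them, which proves (G1).

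In the open profile, each $v_j$ uses a strategy that pays at least $H_{j+1}$ forward at assets $H_j$. By the Lipschitz property and induction, $y_j\ge H_j-1$ for all $j$. If the input is at least 1, then $y_j\ge H_j$ for all $j$. In this case the edges of all $r_j$ are saturated, and every cycle contains one of them. This proves (G2).

For (G3), we show by induction that
\[
y_j\ \le\ \ell_j+1-\gamma/4+j\gamma/2 .
\]
For $j=0$, this is the assumption on the input. Suppose it holds for some $j<k$. By~\eqref{eq:levels}, we have $y_j+\gamma/4\le H_j$. So the assets of $v_j$ are exactly $y_j$ plus the output of its toll, if it has one. Suppose $v_j$ pays at most $t_j-\gamma/4$ backward. Then $t_j>0$, and we let $v_j$ and the regulated banks of its toll change to their closed strategies. By Lemma~\ref{lem:upstream}, applied to the banks not reachable from $r_j$, this does not change $y_j$. The toll now receives at least $t_j$, so all deviating banks strictly gain, a contradiction. Hence $v_j$ pays more than $t_j-\gamma/4$ backward, and
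\[
y_{j+1}\ \le\ (y_j+\gamma/4)-(t_j-\gamma/4)\ \le\ \ell_{j+1}+1-\gamma/4+(j+1)\gamma/2 .
\]
Finally, the output is at most $y_k\le\ell_k+k+1\le\eps H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
Take a gate with no input. Let its output enter a path of $N$ banks whose edges have weight $H$. The closed profile is a strong equilibrium by (G1) and Lemma~\ref{lem:cycle}. By (G3), every strong equilibrium has welfare at most $W+N\eps H$, where $W$ bounds the assets inside the gate and is independent of $N$. By (G2), the open profile has welfare at least $NH/2$. As $N$ grows, the ratio of these bounds tends to $1/(2\eps)$, and $\eps$ is arbitrary.
\end{proof}

\subsection{Complexity}

\begin{theorem}\label{thm:hard}
For every fixed intermediate regime $\Gamma$, it is strongly \NP-hard to decide whether a $\Gamma$-game has a strong equilibrium.
\end{theorem}

Our instances use scaled copies of at most two fixed rules and of finitely many fixed gadgets. We therefore need no assumption on how $\Gamma$ is represented. We reduce from satisfiability of CNF formulas in which each clause has at most three literals and each literal occurs at most twice. This problem is \NP-complete~\cite[Proposition~9.3]{Pap94}.

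\begin{lemma}\label{lem:circuit}
Fix $\eps_0>0$ and a rational $h>0$. Given a formula as above, one can construct in polynomial time a gadget without input that has a single output edge, of weight $h$, and the following properties.
\begin{enumerate}
\item[(C1)] If the formula is satisfiable, there are strategies that saturate the output edge and an edge on each cycle of the gadget.
\item[(C2)] Otherwise, the output is at most $\eps_0h$ in every strong equilibrium of any game that contains the gadget.
\end{enumerate}
All numbers in the gadget become polynomially bounded integers after multiplication by a common denominator of polynomial magnitude.
\end{lemma}
\begin{proof}
Let $\kappa\le1/2$ be the fraction of the liabilities of a switch that lies on its smaller side. We use scaled copies of the gate for $\eps=\min\{\eps_0,\kappa/4\}$. A gate scaled by $s$ is \emph{high} if its input is at least $s$, and \emph{low} if its input is at most $(1-\gamma/4)s$. An open, high gate saturates its output edge. In a strong equilibrium, a low gate fills at most an $\eps$ fraction of it. By adding unit clauses on new variables, we may assume that the number $m$ of clauses is a power of two.

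\emph{Variables.} Each variable has a switch with external assets 1, and each of its two literals has an unscaled gate. The left side pays the gate of the positive literal through a relay with capacity 1 and rational external assets in $[1-\alpha,1-\alpha+\gamma/4]$. The right side is connected to the negative literal in the same way, with $\beta$ in place of $\alpha$. The switch can make either gate high. Since its payments add up to $1=\alpha+\beta-\gamma$, it pays at most $\alpha-\gamma/2$ to the left or at most $\beta-\gamma/2$ to the right. So one of the two gates is always low.

\emph{Clauses.} Each clause has a gate scaled by $\kappa H$. The output of a literal gate goes to a switch that is scaled to total liabilities $H$. Its two sides pay the gates of the clauses containing the literal, and an unused side pays a sink. If one literal of a clause has output $H$, this switch pays in full, and the clause gate is high. If all its literals have output at most $\eps H$, the clause gate receives at most $3\eps H\le\frac34\kappa H$ and is low.

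\emph{Conjunction.} The clause gates are the leaves of a complete binary tree. Two sibling gates with output weight $h'$ pay a parent gate scaled by $2h'$. If both outputs are saturated, the parent is high. If one of them is at most $\eps h'$, the parent receives at most $\frac34\cdot2h'$ and is low. We scale the entire gadget so that the output edge of the root has weight $h$.

For (C1), take a satisfying assignment. Each variable switch makes the gate of its true literal high. We close the gates of the false literals and open all other gates. By induction, all open gates are high. Every cycle lies within a gate, so (G1) and (G2) give the claim.

For (C2), consider a strong equilibrium. Choose an assignment in which every false literal has a low gate. Some clause is false. By (G3), its gate is low, and so are all gates above it. Hence the output of the root is at most $\eps h$.

Each number in the gadget is a product of $O(\log m)$ rationals from a fixed finite set. This gives the last statement.
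\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Apply Lemma~\ref{lem:circuit} with $h=2$ and $\eps_0=\gamma/8$, and direct the output to the gadget of Lemma~\ref{lem:core}. If the formula is satisfiable, then (C1), (N2) and Lemma~\ref{lem:cycle} yield a strong equilibrium. Otherwise, (C2) shows that in a strong equilibrium the second gadget would have input at most $\gamma/4$. This contradicts (N1).
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Clearing Games with Fixed Shares}\label{sec:nash}

The deviations in Section~\ref{sec:intermediate} need coalitions, because the banks inside a toll have to cooperate. We now consider regimes in which this is unnecessary. A rule with $d$ entries and strategy set $S$ \emph{fixes a share} if there is a nonempty set $J\subsetneq\{1,\dots,d\}$ such that the function $y\mapsto\sum_{i\in J}a_i(y)$ is the same for all $\ba\in S$. Every rigid rule fixes a share. So does every rule with at least two fixed priority classes of contracts, however payments are made within the classes.

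\begin{theorem}\label{thm:nash}
Let $\Gamma$ be a regime that contains a rule that fixes a share. If some rule of $\Gamma$ is not rigid, then, for both max- and min-clearing, there is a $\Gamma$-game without a pure Nash equilibrium. Moreover, it is strongly \NP-hard to distinguish $\Gamma$-games with a strong equilibrium from $\Gamma$-games without a pure Nash equilibrium.
\end{theorem}

Thus, a regime with a rule that fixes a share guarantees pure Nash equilibria only if it is entirely rigid. We first show that any such rule can imitate proportional payments.

\begin{lemma}[Splitters]\label{lem:split}
Let $C>0$ be rational, let $\delta>0$, and let $q_1,\dots,q_k\ge0$ have sum at most 1. There is an acyclic gadget without external assets that has $k$ outputs, each consisting of several edges, with the following property. For every input $y$ and all strategies, output $i$ is within $\delta$ of $q_i\min\{y,C\}$.
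\end{lemma}
\begin{proof}
The entry is a relay of capacity $C$, so we may assume $y\le C$. It pays the root of a complete binary tree of depth $n$. Each inner node uses a scaled copy of the rule that fixes a share. Its edges in $J$ go to one child, and its remaining edges go to the other. The leaves are relays. The total liabilities of each node equal the total weight of its incoming edges.

The payment of each leaf is a nondecreasing function of $y$ that does not depend on the strategies. These payments add up to $y$, and each is at most $C\nu^n$ for a constant $\nu<1$. Assign each leaf independently to output $i$ with probability $q_i$, and to a sink with the remaining probability. For fixed $y$, output $i$ has mean $q_iy$ and variance at most $C^2\nu^n$. Fix a finite grid in $[0,C]$ that contains both endpoints and has mesh at most $\delta/2$. For large $n$, Chebyshev's inequality and a union bound give an assignment for which all outputs have error at most $\delta/2$ on the grid. By monotonicity, the error is at most $\delta$ on all of $[0,C]$.
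\end{proof}

Splitters give tolls that need no cooperation. For rationals $0<t'<t$, take a splitter with $C=t$, a single output with small coefficient $q>0$, and $\delta=q(t-t')/4$. Let it pay a relay with rational capacity $\eta\in(qt'+\delta,\,qt-\delta]$. Under all strategies, the output is $\eta$ if the input is at least $t$. It is at most $qt'+\delta<\eta$ if the input is at most $t'$. With these tolls, the deviation in the proof of (G3) is made by $v_j$ alone. Hence Lemmas~\ref{lem:gate} and~\ref{lem:circuit} hold with pure Nash equilibria in place of strong equilibria.

It remains to replace Lemma~\ref{lem:core}. A switch may have a continuum of strategies, and relays and splitters produce only (approximately) concave rewards. So a direct version of matching pennies could have an equilibrium in which the switches divide their payments. We prevent this with a second switch, whose self-interest creates a non-concave reward.

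\begin{lemma}\label{lem:pennies}
There are a number $\delta>0$ and a gadget without outputs that has the following properties. Its input exceeds $\delta$ in every pure Nash equilibrium of any game that contains it. If its input is at least $8|\bc|$, then each of its cycles contains a saturated edge.
\end{lemma}
\begin{proof}
\emph{A non-concave function.} The smallest payments of a switch to its two sides are $y-M_R(y)$ and $y-M_L(y)$. Both are continuous and nondecreasing on $[0,|\bc|]$. Their sum equals $y$ at $0$ and at $|\bc|$, but it equals $1-\gamma$ at $y=1$. So one of them is not concave. We name the sides $F$ and $B$ so that this function is $m(y)=y-M_B(y)$.

Concavity is a local property. Hence $m$ is not concave on some interval $[y,y']\subset(0,|\bc|)$ with $y'-y\le\gamma y$, and it drops below one of its chords there. Let $(y_0,y_1)$ be a connected component of the set on which it does so. Then $m$ lies strictly below its chord over $[y_0,y_1]$ at all interior points, and $y_1-y_0\le\gamma y_0$.

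Let $I$ be the affine function with $I(1-\beta)=y_0$ and $I(\alpha)=y_1$. Its slope is $(y_1-y_0)/\gamma\le y_0$, so $I(0)\ge0$. Let $s=(m(y_1)-m(y_0))/\gamma\ge0$, and define
\[
\Phi(x)=m(I(x))+s(1-x)\qquad\text{for } x\in[1-\beta,\alpha].
\]
This function has the same value $\Phi^*$ at both endpoints and is strictly smaller in between. Write $\xi=(x-1+\beta)/\gamma\in[0,1]$. Choose $\tau>0$ such that $\Phi(x)\le\Phi^*-2\tau\gamma$ whenever $\xi\in[\frac14,\frac34]$.

\emph{An auxiliary game.} For left and right payments $L_i,R_i$ of two switches, let
\begin{align*}
D_1&=\min\{L_1+R_2,\,1\}+\min\{R_1+L_2,\,1\},\\
D_2&=\min\{L_1+L_2,\,\alpha+1-\beta\}+\min\{R_1+R_2,\,\beta+1-\alpha\}.
\end{align*}
For $L_i=x_i$ and $R_i=1-x_i$, this gives $D_1=2-\gamma|\xi_1-\xi_2|$ and $D_2=2-\gamma|\xi_1+\xi_2-1|$. Consider the two-player game with strategies $x_i\in[1-\beta,\alpha]$ and payoffs $\pi_i=\Phi(x_i)+\tau D_i$.

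In every profile, some player gains at least $\tau\gamma/4$ by moving to an endpoint. If $\xi_i\in[\frac14,\frac34]$, then player $i$ gains at least $2\tau\gamma-\tau\gamma$. Otherwise, both $\xi_i$ are within $1/4$ of an endpoint. If these endpoints differ, player 1 moves to the opposite endpoint. If they coincide, player 2 does. The absolute value in the mover's payoff falls from more than $1/2$ to less than $1/4$, and $\Phi$ does not decrease.

\emph{The gadget.} Let $\mu>0$ be a small rational and $\delta=\mu^5$. The constants in $O(\cdot)$ below are independent of $\mu$ and of the strategies. We use switches $v_1,v_2$ with external assets 1, and switches $w_1,w_2$ scaled by $\mu$. Let $L_i,R_i$ be the payments of $v_i$, and let $F_i,B_i$ be those of $w_i$. Each of these eight payments enters its own splitter with $C=|\bc|$ and error $\mu^5$. We connect the outputs so that, whenever the input of the gadget is at most $\delta$, every feasible flow satisfies
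\begin{align}
u_{w_i}&=\mu I(L_i)+\mu B_i+O(\mu^5),\label{eq:w}\\
u_{v_i}&=1+\mu^3F_i+\mu^4(sR_i+\tau D_i)+O(\mu^5).\label{eq:v}
\end{align}
The linear terms are splitter outputs. Their coefficients are nonnegative, and their sum is at most 1 for small $\mu$. The constant $\mu I(0)$ is supplied by external assets of $w_i$, and each minimum in $\mu^4\tau D_i$ is computed by a relay. External assets and capacities are rounded to rationals within $\mu^5$.

The input of the gadget enters one more splitter, with $C=8|\bc|$, error $|\bc|$, and four outputs with coefficient $1/4$. These go to $v_1,v_2,w_1,w_2$. An input of at most $\delta$ is covered by the error terms in~\eqref{eq:w} and~\eqref{eq:v}. An input of at least $8|\bc|$ lets all four banks pay in full. Every cycle passes through one of them, which proves the second property.

\emph{No equilibrium.} Suppose the input is at most $\delta$. By Lemma~\ref{lem:upstream}, deviations inside the gadget do not change it. Let $x_i\in[1-\beta,\alpha]$ be the left payment that the strategy of $v_i$ makes at assets 1. Both endpoints of this interval are available to $v_i$. Since $F_i,B_i=O(\mu)$, equation~\eqref{eq:v} gives $u_{v_i}=1+O(\mu^4)$. Therefore $L_i=x_i+O(\mu^4)$ and $R_i=1-x_i+O(\mu^4)$, and~\eqref{eq:w} gives $u_{w_i}=\mu I(x_i)+O(\mu^2)$.

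Let $p_i\le M_B(I(x_i))$ be the payment to side $B$ that the unscaled strategy of $w_i$ makes at assets $I(x_i)$. Then $B_i=\mu p_i+O(\mu^2)$, and hence
\[
F_i=\mu\bigl(I(x_i)-p_i\bigr)+O(\mu^2),\qquad u_{w_i}=\mu I(x_i)+\mu^2p_i+O(\mu^3).
\]
The first equation shows that $F_i\ge\mu\,m(I(x_i))-O(\mu^2)$ in every profile. By~\eqref{eq:v},
\[
u_{v_i}\ \ge\ 1+\mu^4\pi_i(x_1,x_2)-O(\mu^5)\qquad\text{in every profile.}
\]
The second equation shows that $p_i=M_B(I(x_i))-O(\mu)$ whenever $w_i$ plays a best response. Thus,
\[
u_{v_i}\ =\ 1+\mu^4\pi_i(x_1,x_2)+O(\mu^5)\qquad\text{in a pure Nash equilibrium.}
\]
By the analysis of the auxiliary game, some $v_i$ could then gain $\mu^4\tau\gamma/4-O(\mu^5)$ on its own. For small $\mu$ this is positive, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
The gadget of Lemma~\ref{lem:pennies} on its own has no pure Nash equilibrium. For hardness, apply Lemma~\ref{lem:circuit} with the tolls of this section, $h=8|\bc|$ and $\eps_0=\delta/h$. Direct the output to the gadget of Lemma~\ref{lem:pennies}. If the formula is satisfiable, then some profile saturates an edge on every cycle, and it is a strong equilibrium by Lemma~\ref{lem:cycle}. Otherwise, the second gadget would have input at most $\delta$ in a pure Nash equilibrium, which is impossible.
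\end{proof}

For pure Nash equilibria, the intermediate regimes in which no rule fixes a share remain unclassified. Some of them are known to admit games without equilibrium~\cite{BHS20,KKZ21}. It is open whether a mild law, such as a small minimum dividend, can guarantee pure Nash equilibria even though it cannot guarantee strong ones.

\end{document}
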